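# Cycles decide the tree routing property for concave costs with linear terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undirected single-source routing is known to admit an optimal tree for two classes of concave costs: the nondecreasing ones and the axis-symmetric ones. The second case is equivalent to the VPN theorem with concave costs. Fiorini, Oriolo, Sanità, and Theis [SIAM J. Discrete Math., 24 (2010), pp. 1080–1090], who established it, also showed that concavity alone does not suffice. We determine exactly which families of concave edge costs have the tree routing property, provided that the family contains the identity function. Such a family has the property on all graphs if and only if it has it on cycles, and this is decided by ⌊D/2⌋ explicit linear systems, where D is the total demand. The same holds if every member satisfies g(x) ≤ g(D − x) for x ≤ D/2 and some member agrees with the identity up to D/2. The proof is self-contained and covers both known classes. As an application, we consider the cost that rises with slope 1 up to D/2 and then falls with slope α ≤ 1. It has the tree routing property for all even D exactly when α ≤ √2 − 1 or α = 1.

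**Key words.** network design, concave routing, tree routing property, VPN theorem, ring networks

**AMS subject classifications.** 90C27, 90C35, 68M10

## 1. Introduction

Let G = (V, E) be a connected undirected graph with a root r. Each vertex v ≠ r has a demand b_v ∈ ℤ₊ and is called a *terminal* if b_v > 0. Throughout, D ≥ 1 denotes the total demand. A *routing* selects one simple r–v path for each terminal v. The *load* x_e of an edge e is the total demand of the terminals whose paths contain e. A routing is a *tree solution* if its paths together form a tree.

A *cost function* is a map g: {0, …, D} → ℝ₊ with g(0) = 0 whose differences g(x) − g(x − 1) are nonincreasing. It need not be monotone. Let 𝓕 be a nonempty family of cost functions. In the *concave routing problem* CR(𝓕), each edge e comes with a coefficient c_e ≥ 0 and a function g_e ∈ 𝓕. We seek a routing that minimizes

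$$\sum_{e\in E} c_e\,g_e(x_e). \tag{1.1}$$

The family 𝓕 has the *tree routing property* if every instance with total demand D has an optimal routing that is a tree solution. For 𝓕 = {g} we obtain the problem CR of [3], and we then speak of the tree routing property of g. (In [3] the root carries a dummy demand b_r, and functions are defined on [0, B] with B = D + b_r. Only their values on {0, …, D} affect the cost.)

Our results rest on the following notion. For an integer 0 ≤ q ≤ D, a *q-certificate* for 𝓕 is a random integer S ∈ [−q, D − q] such that

$$\mathbb E\,g(|t-S|)\ \le\ g(D-|t|)\qquad\text{for all } g\in\mathcal F \text{ and all integers } t\in[-q,\,D-q]. \tag{1.2}$$

This is a system of linear inequalities in the D + 1 probabilities that define S. It does not refer to any graph.

**1.1. Previous work.** For nondecreasing functions, the tree routing property follows from the structure of extreme flows; see Zangwill [8] and Karger and Minkoff [7].

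Nonmonotone costs entered the subject through the virtual private network (VPN) problem. Hurkens, Keijsper, and Stougie [6] proved the VPN tree routing conjecture on cycles. Grandoni et al. [5] reduced the conjecture to the tree routing property of the pyramidal function min{x, B − x}, which they verified on cycles. Outerplanar graphs were treated in [2], and Goyal, Olver, and Shepherd [4] settled all graphs.

The closest work to ours is that of Fiorini et al. [3]. Starting from [4], they obtained the tree routing property for all concave functions with g(x) = g(B − x), and hence for the VPN problem with concave costs. They remarked that different edges may carry different functions. They ended with a concave function for which the property fails, leaving open where the boundary lies.

In this area, a statement that holds on cycles need not hold in general. Trees are optimal even among multipath VPN solutions on cycles [6], but not on all graphs [4].

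**1.2. Our contribution.** We consider families that satisfy at least one of the following conditions.

- **(A)** 𝓕 contains the identity x ↦ x. Its other members are arbitrary cost functions.
- **(B)** Every g ∈ 𝓕 satisfies g(x) ≤ g(D − x) for x ≤ D/2, and some p ∈ 𝓕 satisfies p(x) = x for x ≤ D/2.

**Theorem 1.1.** *Let 𝓕 satisfy (A) or (B). Then the following are equivalent:*

*(i) 𝓕 has the tree routing property.*

*(ii) Every instance of CR(𝓕) on a cycle has an optimal tree solution.*

*(iii) 𝓕 has a q-certificate for each q = 1, …, ⌊D/2⌋.*

*The implications (i) ⇒ (ii) ⇒ (iii) hold for every family of cost functions.*

In particular, the theorem describes all ways of enlarging the class of nondecreasing costs without losing the tree routing property. For a finite family satisfying (A) or (B), given by tables of rational values, linear programming decides the property in polynomial time. For a single function we obtain the following.

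**Corollary 1.2.** *Let g be a cost function.*

*(a) All instances with edge costs c_e g(x_e) + ℓ_e x_e, where c, ℓ ≥ 0, have an optimal tree solution if and only if, for each q = 1, …, ⌊D/2⌋, the function g has a q-certificate with 𝔼S = D − 2q.*

*(b) If g(x) = x for x ≤ ⌈D/2⌉, then g has the tree routing property if and only if it has a q-certificate for each q = 1, …, ⌊D/2⌋.*

The certificates can be computed by hand in several cases. We recover the theorems of [3, 4] on symmetric costs without using them. We then find the exact threshold √2 − 1 for lopsided pyramids. Finally, we show that all concave costs that decrease sufficiently slowly have the tree routing property.

Our characterization does not cover families that satisfy neither (A) nor (B). Section 4 states what we can say about them.

**1.3. Outline.** Section 2 proves Theorem 1.1. In section 2.1 we extract certificates from cycles. In section 2.2 we use them to turn any flow modulo 2D into a tree. In section 2.3 we treat arbitrary routings by an induction that either contracts an edge at the root or moves the root. Section 3 contains the applications.

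Two ideas are borrowed. Relaxing paths to T-joins and taking their symmetric differences comes from [4]. Subtracting a common amount from the costs on a cut and then contracting is the familiar step of the branching algorithm [1].

**1.4. Joins and rising functions.** Let 𝒞 be the set of nonnegative linear combinations of members of 𝓕. Its elements are cost functions, and a certificate for 𝓕 is also one for 𝒞.

For the induction we allow loops, parallel edges, and demand at the root. This demand is counted in D. We view the demand as D units located at vertices v₁, …, v_D. A *join routing* consists of edge sets J₁, …, J_D such that the set of odd-degree vertices of J_i is {r} △ {v_i}. The load of an edge is the number of sets containing it.

Every routing gives a join routing with the same loads. Every spanning tree gives a routing, whose loads and cost we call the loads and cost of the tree.

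A cost function φ is *rising at x* if x = 0 or φ(x) ≥ φ(x − 1). By concavity, there is then a λ ≥ 0 with

$$\varphi(t)\le\varphi(x)+\lambda\,(t-x)\qquad\text{for all } t. \tag{1.3}$$

If φ is not rising at x, then (1.3) holds with λ = φ(x) − φ(x − 1) < 0.

## 2. The tree routing property

**2.1. From cycles to certificates.** The implication (i) ⇒ (ii) is trivial, and the next one is linear programming duality.

**Lemma 2.1.** *For every family 𝓕, (ii) implies (iii).*

*Proof.* Suppose that there is no q-certificate. By compactness, finitely many of the inequalities (1.2) are already inconsistent. Let them correspond to the pairs (t_k, g_k). The minimax theorem gives coefficients c_k ≥ 0 such that

$$\sum_k c_k\,g_k(|t_k-s|)>\sum_k c_k\,g_k(D-|t_k|)\qquad\text{for all integers } s\in[-q,D-q]. \tag{2.1}$$

Place the root and D unit terminals on a cycle in the order r = v₀, v₁, …, v_D, v_{D+1} = r. For 0 ≤ j ≤ D, let segment j be a path from v_j to v_{j+1}. It consists of one edge with coefficient zero and, for each k with t_k = j − q, one edge with cost c_k g_k.

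Route v₁, …, v_q from r starting through segment D, and route the other terminals starting through segment 0. The load on segment j is

$$\min\{j,q\}+D-\max\{j,q\}=D-|j-q|.$$

Hence this routing costs the right-hand side of (2.1).

A tree solution omits an edge of some segment i, and then puts load |j − i| on segment j. Its cost is the left-hand side of (2.1) with s = i − q. So no tree solution is optimal. ∎

For the rest of section 2 we assume (iii). Certificates then exist for all 0 ≤ q ≤ D. Indeed, S = D is a 0-certificate, and the negative of a q-certificate is a (D − q)-certificate.

**2.2. Flows modulo 2D.** The following consequence of (iii) will let us empty an edge on a suitable cycle.

**Lemma 2.2.** *Let φ₁, …, φ_m ∈ 𝒞. Let t₁, …, t_m ∈ [−D, D] be integers, any two of which differ by at most D. Then there is an index j with*

$$\sum_k\varphi_k(|t_k-t_j|)\ \le\ \sum_k\varphi_k(D-|t_k|).$$

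*Proof.* Let t₋ and t₊ be the smallest and the largest of the t_k. For integers s in K := [t₊ − D, t₋ + D], put

$$F(s):=\sum_k\varphi_k(|t_k-s|),\qquad H(s):=\sum_k\varphi_k(D-|t_k-s|).$$

Let I be an integer interval of length D that contains s and all the t_k. Then I ⊆ K. Translating a certificate by s gives a random integer S ∈ I with

$$\mathbb E\,\varphi(|t-S|)\le\varphi(D-|t-s|)\qquad\text{for all } t\in I,\ \varphi\in\mathcal C. \tag{2.2}$$

In particular, 𝔼F(S) ≤ H(s). Taking s = 0, we get min F ≤ H(0). It therefore suffices to show that some t_j minimizes F.

Assume that none does. The points t_k divide K into intervals on which F is concave, and each of these intervals has some t_k as an endpoint. So the only possible minimizers are the two endpoints of K, and t₊ − t₋ < D. After negating all t_k if necessary, we may assume that t₊ − D is a minimizer. Thus

$$H(t_+)=F(t_+-D)=\min F.$$

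Apply (2.2) with s = t₊ and I = [t₊ + 1 − D, t₊ + 1]. The variable S is a minimizer of F with probability one. Since t₊ − D ∉ I, we must have S = t₋ + D = t₊ + 1.

Now (2.2) says that φ(x) ≤ φ(D + 1 − x) for all 1 ≤ x ≤ D and φ ∈ 𝒞, so equality holds. Setting φ(D + 1) := 0 therefore extends φ to a symmetric concave function on {0, …, D + 1}. Put y_k := t₊ − t_k, so that t_k − t₋ = D − 1 − y_k. Then

$$H(t_+)=\sum_k\varphi_k(y_k+1)\ \ge\ \frac12\sum_k\bigl(\varphi_k(y_k)+\varphi_k(y_k+2)\bigr)=\frac{F(t_+)+F(t_-)}2\ >\ \min F,$$

a contradiction. ∎

A *modular flow* assigns to each oriented edge e a value f_e ∈ ℤ/2Dℤ, which changes sign when e is reversed. The net inflow must be congruent to b_v at every v ≠ r, and to b_r − D at r.

Let ‖f_e‖ ∈ {0, …, D} be the distance from f_e to 0 in ℤ/2Dℤ. Given functions φ_e ∈ 𝒞, the cost of f is Σ φ_e(‖f_e‖). We call e *empty* if ‖f_e‖ = 0, *full* if ‖f_e‖ = D, and *partial* otherwise.

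**Lemma 2.3.** *For every modular flow there is a spanning tree of no greater cost.*

*Proof.* Among the modular flows of minimum cost, choose f with as many empty edges as possible and, subject to this, as many full edges as possible. We show that the nonempty edges form a forest. This suffices. A spanning tree containing that forest supports only one modular flow, namely its ordinary flow from r, and so it has loads ‖f_e‖.

We start with two observations on cycles.

First, there is no cycle of partial edges. Otherwise, push flow around it in either direction until some edge becomes empty or full. The cost is concave between these two extremes, so one of them is no more expensive than f. This contradicts the choice of f.

Second, orient a cycle of nonempty edges, and write f_e ≡ D − t_e along it, with |t_e| < D. Thus ‖f_e‖ = D − |t_e|. Call the cycle *narrow* if its numbers t_e lie in an interval of length D. For an edge j of a narrow cycle, pushing t_j − D units around the cycle changes each ‖f_e‖ to |t_e − t_j| and empties j. By Lemma 2.2, some choice of j does not increase the cost. Hence there is no narrow cycle.

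Next we describe f. Reduce the conservation equations modulo D. Each component of the forest of partial edges then has total demand divisible by D. Thus one component T, possibly a single vertex, contains all the demand. The other components have no edges, as conservation at a leaf shows.

Choose a vertex h of T such that each component of T − h has demand at most D/2. Let f⁰ be the ordinary flow that serves all the demand from h along T, and put y_e := |f⁰_e|. Then y_e ≤ D/2, and y is nondecreasing along every path of T leading toward h.

Modulo D, the difference f − f⁰ is a circulation supported on a tree, so it vanishes. Therefore there is an edge set N with

$$f_e\equiv f^0_e+D\quad(e\in N),\qquad f_e\equiv f^0_e\quad(e\notin N).$$

By conservation modulo 2D, the set of odd-degree vertices of N is {r} △ {h}. The nonempty edges are those of T ∪ N.

On an edge of N we have t_e = −f⁰_e ∈ [−D/2, D/2], so a cycle in N would be narrow. Consequently N is a path r = u₀, u₁, …, u_n = h, possibly with n = 0.

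A *jump from u_i to u_j* is a subpath of T that starts at u_i, leads toward h, ends at u_j ≠ u_i, and has no edge and no inner vertex on N. It is *forward* if i < j. Its *weight* is the value of y on its first edge. An edge u_l u_{l+1} of N is *reversed* if it belongs to T and u_l is its end closer to h in T.

Consider a reversed edge e = u_l u_{l+1}. The path of T from u_l to h has to get from {u₀, …, u_l} to {u_{l+1}, …, u_n} without using e. Hence it contains a forward jump, and this jump has weight at least y_e.

Suppose that a forward jump exists. Take one of maximum weight w, say from u_i to u_j. Consider the cycle that follows N from u_i to u_j and returns along the jump.

- On an edge of the jump, t_e = D − y_e ∈ [D/2, D − w].
- On a reversed edge of N, t_e = −y_e ∈ [−w, 0].
- On any other edge of N, t_e = y_e ∈ [0, D/2].

Since w ≤ D/2, all these numbers lie in [−w, D − w]. The cycle is narrow, a contradiction.

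So there are no forward jumps, and hence no reversed edges. There is no jump from u_i to an earlier u_j either, because the path of T from u_j to h could advance along N only one edge at a time and would have to visit u_i again.

It follows that whenever u_i lies in T and i < n, its edge toward h in T is the edge u_i u_{i+1} of N. Thus N meets T in a final segment, and T ∪ N is a tree. ∎

**2.3. Proof of the characterization.** Conditions (A) and (B) are used only in the next lemma. It replaces a function that is falling at x by one that is rising at D − x.

**Lemma 2.4.** *Assume (A) or (B). If φ ∈ 𝒞 is not rising at x, then there is a π ∈ 𝒞, rising at D − x, such that*

$$\varphi(D-t)-\varphi(x)\ \le\ \pi(t)-\pi(D-x)\qquad\text{for all } t\in\{0,\dots,D\}. \tag{2.3}$$

*Proof.* Let α := φ(x − 1) − φ(x) > 0. By (1.3),

$$\varphi(D-t)-\varphi(x)\le\alpha\,\bigl(t-(D-x)\bigr). \tag{2.4}$$

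Under (A), take π(t) := αt.

Under (B), take π := αp. We have x > D/2, since otherwise φ(x − 1) > φ(D − x + 1), contrary to (B). Hence p(D − x) = D − x, and π is rising at D − x.

Given t, put u := min{t, D − t}. Condition (B) yields φ(D − t) ≤ φ(D − u) and u = p(u) ≤ p(t). Applying (2.4) to u gives (2.3). ∎

**Proposition 2.5.** *Assume (iii), and assume (A) or (B). For any functions φ_e ∈ 𝒞 and any join routing with loads x, there is a spanning tree whose loads z satisfy*

$$\sum_e\varphi_e(z_e)\le\sum_e\varphi_e(x_e).$$

*Proof.* Call an edge e *rising* if φ_e is rising at x_e. We use induction on the number of edges and, subject to this, on the number of edges that are not rising.

The claim is trivial if there are no edges. A loop can be deleted, because φ_e ≥ 0 = φ_e(0). So assume that G has edges but no loops, and let δ(r) be the set of edges at the root.

*Case 1: some edge e = rr′ is not rising.* We move the root to r′. Replacing every J_i by J_i △ {e} gives a join routing for the root r′. The load of e becomes D − x_e, and the other loads are unchanged. Replace φ_e by the function π of Lemma 2.4, which makes e rising.

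By induction there is a spanning tree whose loads z′, taken with respect to r′, satisfy

$$\pi(z'_e)+\sum_{a\ne e}\varphi_a(z'_a)\ \le\ \pi(D-x_e)+\sum_{a\ne e}\varphi_a(x_a).$$

Take the flow of this tree and add D units from r to r′ along e. The result is a modular flow f for the root r. It has ‖f_e‖ = D − z′_e and ‖f_a‖ = z′_a for a ≠ e.

By (2.3) and the last display, the cost of f under the original functions is at most Σ φ_a(x_a). Lemma 2.3 now provides the required tree.

*Case 2: every edge of δ(r) is rising.* For e ∈ δ(r), let λ_e ≥ 0 be a slope for φ_e at x_e as in (1.3). Let λ be the smallest of these slopes, attained at e₀. Choose θ_e ∈ [0, 1] with θ_e λ_e = λ and θ_{e₀} = 1.

Put φ′_e := (1 − θ_e)φ_e on δ(r), and φ′_e := φ_e elsewhere. Multiplying (1.3) by θ_e gives

$$\varphi_e(t)-\varphi_e(x_e)\ \le\ \varphi'_e(t)-\varphi'_e(x_e)+\lambda\,(t-x_e)\qquad(e\in\delta(r)). \tag{2.5}$$

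Contract e₀. The sets J_i ∖ {e₀} form a join routing in the contracted graph. Apply induction there with the functions φ′, and add e₀ to the resulting tree. Since φ′_{e₀} = 0, the loads z of this spanning tree of G satisfy

$$\sum_e\varphi'_e(z_e)\le\sum_e\varphi'_e(x_e).$$

A unit of demand not located at r uses exactly one edge of δ(r) in the tree, and at least one in the join routing. A unit located at r uses none in the tree. Hence

$$\sum_{e\in\delta(r)}(z_e-x_e)\le0.$$

Combining the last two displays with (2.5) proves the claim. ∎

*Proof of Theorem 1.1.* Lemma 2.1 gives (ii) ⇒ (iii). For (iii) ⇒ (i), apply Proposition 2.5 with φ_e = c_e g_e to an optimal routing. ∎

*Proof of Corollary 1.2.* For the identity, the inequalities (1.2) at t = −q and t = D − q together say that 𝔼S = D − 2q. They imply the remaining inequalities, because 𝔼|t − S| is convex in t and D − |t| is concave.

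So the condition in (a) is (iii) for the family consisting of g and the identity. It is necessary by Lemma 2.1. It is sufficient by Proposition 2.5, since each function x ↦ c_e g(x) + ℓ_e x belongs to 𝒞.

In (b), concavity and g(D) ≥ 0 give g(z) ≥ D − z for all z ≥ ⌈D/2⌉. Thus {g} satisfies (B), and Theorem 1.1 applies. ∎

## 3. Applications

In this section 1 ≤ q ≤ D/2.

**3.1. Nondecreasing and symmetric costs.** The nondecreasing cost functions satisfy (A). The constant S = D − 2q is a q-certificate for them, since |t − S| ≤ D − |t| on [−q, D − q].

Now let B = D + d with an integer d ≥ 0. Consider the concave functions h ≥ 0 on [0, B] with h(0) = 0 and h(x) = h(B − x). Their restrictions to {0, …, D} satisfy (B), with p(x) = min{x, B − x}. If d > D, they are nondecreasing. Otherwise,

$$h(|t+d|)\le h(D-|t|)\qquad\text{for } -q\le t\le D-q.$$

For t ≥ 0 this holds with equality. For t < 0 it follows from |t + d| ≤ min{d + |t|, D − |t|}.

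If d ≤ q, the constant S = −d is therefore a q-certificate. If q < d ≤ D, let S = −q with probability q/d, and S = D − q otherwise. Then

$$\mathbb E\,h(|t-S|)=\frac qd\,h(t+q)+\Bigl(1-\frac qd\Bigr)h(t+q+d)\le h(t+d),$$

so S is again a q-certificate. This recovers the pyramidal routing theorem of [4] and its extension to edge-dependent symmetric costs in [3].

**3.2. Lopsided pyramids.** For even D and 0 ≤ α ≤ 1, let

$$g_\alpha(x):=\min\{x,\ D/2-\alpha\,(x-D/2)\}.$$

These functions interpolate between a rent-or-buy cost (α = 0) and a pyramidal cost (α = 1). Both ends have the tree routing property, but an interval in between does not.

**Theorem 3.1.** *If α ≤ √2 − 1 or α = 1, then g_α has the tree routing property for every even D. If √2 − 1 < α < 1, then it fails to have the property for every even*

$$D>\frac{2(1+\alpha)}{(1-\alpha)(\alpha^2+2\alpha-1)}.$$

*Proof.* By Corollary 1.2(b), we only have to decide whether certificates exist. For α = 1, take S = 0.

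Let α ≤ √2 − 1, that is, α(1 + α) ≤ 1 − α. Rescale by setting g(x) := g_α(Dx)/D on [0, 1], and put

$$\gamma:=g(1)=\frac{1-\alpha}2,\qquad \tau:=\frac{2q}D,\qquad \mu:=\frac{t+q}D.$$

Let S take the values D − q, D/2 − q, −q with probabilities p₀, p₁, p₂, where

$$(p_0,p_1,p_2):=\begin{cases}\bigl(1-(1+\alpha)\tau,\ \alpha\tau,\ \tau\bigr)&\text{if }(1+\alpha)\tau\le1,\\[2pt] \bigl(0,\ 1-\frac{1-\tau}{\alpha},\ \frac{1-\tau}{\alpha}\bigr)&\text{otherwise.}\end{cases}$$

In both cases p₁ + (1 − α)p₂ = τ and 0 ≤ p₂ ≤ τ. Hence ατ ≤ p₁ ≤ τ.

Inequality (1.2) becomes L(μ) ≤ R(μ), where

$$L(\mu):=p_0\,g(1-\mu)+p_1\,|\tfrac12-\mu|+p_2\,g(\mu),\qquad R(\mu):=g(1-|\mu-\tfrac\tau2|).$$

The function L is linear on [0, 1/2] and on [1/2, 1]. The function R is concave on [0, τ/2] and on [τ/2, 1]. So it suffices to check four points.

- At μ = 1, both sides equal τ/2.
- At μ = 1/2, we have 2(L − γ) = α − p₁ ≤ α(1 − τ) = 2(R − γ).
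- At μ = 0, we have 2(L − γ) = (1 + α)p₁ − τ ≤ ατ = 2(R − γ).
- At μ = τ/2, we have R = γ. Interpolating between μ = 0 and μ = 1/2 gives

$$2(L-\gamma)=(1-\tau)(1+\alpha)\,p_1-\tau(1-\alpha)(1-p_2).$$

In the first case, this expression equals τ(1 − τ)(α(1 + α) − (1 − α)) ≤ 0. In the second case, 1 − p₂ = p₁ and 1 − τ < ατ, so it is at most p₁τ(α(1 + α) − (1 − α)) ≤ 0. Thus S is a q-certificate.

Conversely, let α < 1 and let S be a 1-certificate. We return to the original scale, writing g := g_α and Γ := g(D) = (1 − α)D/2. Put X := D − 1 − S ∈ [0, D]. The inequalities (1.2) for t = D − 1, t = D/2 − 1, and t = 0 give

$$\mathbb E\,g(X)\le1,\qquad \mathbb E\min\{X,D-X\}\ge\alpha,\qquad \mathbb E\,g(|D-1-X|)\le\Gamma. \tag{3.1}$$

Checking the two linear pieces of g separately, we find

$$g(D-X)=\Gamma-g(X)+(1+\alpha)\min\{X,D-X\},$$

$$g(|D-1-X|)\ \ge\ g(D-X)+\alpha-(1+\alpha)\,\mathbf 1[X\ge D/2].$$

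Since g ≥ Γ on [D/2, D], the first inequality of (3.1) also gives Pr[X ≥ D/2] ≤ 1/Γ. Taking expectations, we obtain

$$\Gamma\ \ge\ \Gamma-1+(1+\alpha)\alpha+\alpha-\frac{1+\alpha}{\Gamma}.$$

That is, α² + 2α − 1 ≤ 2(1 + α)/((1 − α)D). This proves the second statement. ∎

For example, g₀ and g₁ have the tree routing property, but their average does not for any even D ≥ 26.

**3.3. Slowly decreasing costs.** Our last application needs no symmetry and no assumption on the position of the maximum. For a cost function g with maximum value M, define

$$\alpha(g):=\max\{0,\ g(D-1)-g(D)\},\qquad A(g):=\frac1{D+1}\sum_{x=0}^{\lfloor D/2\rfloor}\bigl(M-g(x)\bigr).$$

The first quantity is the steepest rate at which g decreases. The second measures how much is saved on lightly loaded edges.

**Theorem 3.2.** *The family of all cost functions g with 3Dα(g) ≤ 2A(g) has the tree routing property.*

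*Proof.* The family contains all nondecreasing cost functions, so it satisfies (A). With probability 2q/D, let S be uniform on the integers of [−q, D − q]. Otherwise let S = D − q. Then 𝔼S = D − 2q.

Fix g and t, put x := D − |t|, and abbreviate α := α(g) and A := A(g). As in the proof of Corollary 1.2, 𝔼|t − S| ≤ x. If g is rising at x, then (1.2) follows from (1.3).

Otherwise g decreases from x onward, and g(x) ≥ M − αD. Since D − q − t ≥ x − q, the choice S = D − q costs at most g(x) + αq.

Under the uniform choice, |t − S| takes each of the values 0, …, ⌊D/2⌋ with probability at least 1/(D + 1). Its expected cost is thus at most M − A ≤ g(x) + αD − A. Altogether,

$$\mathbb E\,g(|t-S|)\ \le\ g(x)+\alpha q+\frac{2q}D(\alpha D-A)\ \le\ g(x).\qquad∎$$

For two-piece functions with an early peak, this criterion is best possible up to a constant factor.

**Corollary 3.3.** *Let D be even, let 1 ≤ a ≤ D/2 be an integer, and let 0 ≤ α ≤ a/(D − a). The function g(x) = min{x, a − α(x − a)} has the tree routing property if α ≤ a²/(3D²). It does not have it if α > 8a²/D².*

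*Proof.* We have A(g) ≥ a(a + 1)/(2(D + 1)) ≥ a²/(2D). So the first claim follows from Theorem 3.2.

For the second, write g(x) = (1 + α)a − αx − (1 + α)(a − x)₊, and take q = D/2. For every integer s ∈ [−q, q], with sums over the integers t ∈ [−q, q],

$$\sum_t(D-|t|)=\frac{3D^2}4+\frac D2,\qquad \sum_t|t-s|\le\frac{D(D+1)}2,\qquad \sum_t(a-|t-s|)_+\le a^2.$$

Since D − |t| ≥ a and α ≤ 1, it follows that

$$\sum_t g(|t-s|)-\sum_t g(D-|t|)\ \ge\ \frac{\alpha D^2}4-2a^2\ >\ 0.$$

Thus no q-certificate exists, and Lemma 2.1 applies. ∎

## 4. A remark on a single arbitrary function

Let g be a cost function such that {g} satisfies neither (A) nor (B), and suppose that no linear terms are allowed on the edges. Here our results fall short of a characterization. Certificates for all q are necessary by Lemma 2.1. Certificates that also satisfy 𝔼S = D − 2q are sufficient by Corollary 1.2(a). The two conditions differ by one equation in each linear system.

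The gap arises in Case 1 of Proposition 2.5. Moving the root across an edge reflects the cost function of that edge, and the family must contain a function that bounds the reflected one as in (2.3). We do not know whether (ii) implies (i) without such an assumption.
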